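# Learning Rationalizable Strategies in Bayesian and Extensive-Form Games With Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many plays of an unknown game are needed to find a strategy profile that survives iterated elimination of $\Delta$-dominated strategies. Existing algorithms pay for every round of elimination. In Bayesian and extensive-form games, the only general bound on the number of rounds is exponential in the size of the game. We give an algorithm whose cost does not depend on this number. It uses $(n/\Delta)^{O(1/\Delta)}$ samples in every game of size $n$ whose payoffs are linear in each player's own strategy, including Bayesian games and extensive-form games with perfect recall. We prove a matching lower bound of $n^{\Omega(1/\Delta)}$ for linear games, and a lower bound of $2^{\Omega(1/\Delta)}$ for Bayesian games of size polynomial in $1/\Delta$. Thus polynomially many samples suffice for each fixed $\Delta$, but no algorithm is polynomial in both $n$ and $1/\Delta$. For normal-form games with a fixed margin and a fixed number of players, our bound is nearly linear in the number of actions.

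## 1 Introduction

A rational player does not use a strictly dominated strategy. If rationality is common knowledge, such strategies can be deleted repeatedly, and those that remain are called rationalizable (Bernheim, 1984; Pearce, 1984). This solution concept is used throughout auction theory and mechanism design because it does not assume that players predict each other correctly.

When payoffs are unknown, rationalizable play has to be learned from noisy observations. Standard equilibrium learning does not achieve this, since an approximate correlated equilibrium can put all its mass on eliminated strategies (Wu et al., 2022). Wu et al. (2022) give the first polynomial guarantee under bandit feedback in normal-form games. Wang et al. (2023) improve it to $\tilde O(LNA/\Delta^2)$ by iterating best responses. Here $N$ is the number of players, $A$ is the number of strategies per player, $\Delta$ is the dominance margin, and $L<NA$ is the number of elimination rounds. They prove a lower bound of $\Omega(NA/\Delta^2)$ and conjecture that the minimax rate is $\Theta(LNA/\Delta^2)$.

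In games with private information or sequential moves, a strategy prescribes an action for every type or information set, so $A$ is exponentially large. Payoffs are still linear in a low-dimensional representation of the strategy, and approximate coarse correlated equilibria can be learned from polynomially many samples (Bai et al., 2022). Linearity also makes one best response cheap to estimate. It does not remove the factor $L$, however, and the bound $L<NA$ is now exponential. To our knowledge, it has been open whether rationalizable strategies can be learned from polynomially many samples in these multiplayer games, even for constant $\Delta$.

**Table 1:** Comparison with earlier sample complexity bounds, at constant confidence. The size $n$ is defined in Section 3.1. Our lower bounds require $n\ge \mathrm{poly}(1/\Delta)$.

| Work | Games | Upper bound | Lower bound |
|---|---|---|---|
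| Wu et al. (2022) | Normal-form | $\mathrm{poly}(L,N,A,1/\Delta)$ | – |
| Wang et al. (2023) | Normal-form | $\tilde O(LNA/\Delta^2)$ | $\Omega(NA/\Delta^2)$ |
| **This work** | Linear | $(n/\Delta)^{O(1/\Delta)}$ | $n^{\Omega(1/\Delta)}$ |
| **This work** | Bayesian, extensive-form | $(n/\Delta)^{O(1/\Delta)}$ | $2^{\Omega(1/\Delta)}$ |
| **This work** | Normal-form | $A\,(N\log A/\Delta)^{O(1/\Delta)}$ | – |

### 1.1 Contribution and Comparison with Related Works

We settle this question with the following results (see Table 1).

- We give an algorithm whose sample complexity is independent of $L$. For each fixed $\Delta$, it is polynomial in the size of a Bayesian or extensive-form game, including the number of players.
- We show that the minimax sample complexity over linear games is $n^{\Theta(1/\Delta)}$.
- We show that exponential dependence on $1/\Delta$ is necessary already in Bayesian games with independent types. The fully polynomial guarantees for normal-form games therefore cannot be extended to them.

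The upper bound also disproves the conjecture of Wang et al. (2023), which is the closest earlier work. We take the problem definition from them. We also use their observation that a best response to strategies surviving $l$ rounds survives $l+1$ rounds.

Exponential-weights learners on nested time scales were used for swap regret by Dagan et al. (2024) and Peng and Rubinstein (2024). Our algorithm has a similar nested form. Since small swap regret does not imply rationalizability, it needs a different update rule and analysis. The new ingredient is a charging argument over the hidden elimination order.

Tree-structured hard instances appear in the same two papers. Daskalakis et al. (2024) embed such instances in extensive form using nearly orthogonal vectors. We borrow both ideas. Those lower bounds concern adversarial payoff sequences, whereas we need one fixed game that the learner may query anywhere. For this we use the standard device of revealing one secret per query, as in Nemirovski (1994).

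### 1.2 Organization

Section 2 fixes notation and Section 3 states the problem. Section 4 presents the algorithm. Section 5 gives its guarantee and the lower bounds. Section 6 lists the remaining questions. Proofs are in the Appendix.

## 2 Notation

We write $[k]=\{1,\dots,k\}$ and use the convention $\min\emptyset=\infty$. Logarithms are natural unless a base is shown. For a function $g$ and a distribution $x$ on a finite set, $g(x)$ is the expectation of $g$ under $x$. A mixed profile $q=(q_1,\dots,q_N)$ is identified with the product distribution. The profile $q_{-I}$ omits the players in $I$. The first $m$ symbols of a string $x$ are denoted by $x_{1:m}$.

## 3 Problem Formulation

There are $N\ge2$ players. Player $i$ has a known finite strategy set $S_i$ and an unknown utility $u_i:\prod_jS_j\to[0,1]$. Let $A\ge2$ bound every $|S_i|$. To take one *sample*, the learner chooses a profile $s$ and observes $U_1,\dots,U_N\in[0,1]$. Given the past and $s$, the mean of $U_i$ is $u_i(s)$.

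### 3.1 Game Models

**Definition 1.** A game is *linear* in dimension $D$ if $S_i\subset\mathbb R^D$ and, for every $i$ and $s_{-i}$, the function $u_i(\cdot,s_{-i})$ is the restriction of a linear function. Its *size* is $\max\{N,D,\log_2A\}$.

Three standard models are linear with $S_i\subseteq\{0,1\}^D$, so their size is $\max\{N,D\}$.

*Normal-form games:* Strategies are unit vectors, and $D=A$.

*Bayesian games:* Nature draws a private type for each player, and a strategy maps types to actions. We represent it by the indicator of its graph, so $D$ is the number of types times the number of actions. Utilities are ex ante expected payoffs.

*Extensive-form games with perfect recall:* Strategies are represented in sequence form (von Stengel, 1996), and $D$ bounds the number of sequences of one player. Bayesian games are a special case.

For each player, fix a basis $\mathcal B_i\subseteq S_i$ of the span of $S_i$. Let $\kappa\ge1$ bound the $\ell_1$-norm of the coefficients of every $s\in S_i$ in this basis. By Cramer's rule, a basis of maximum volume has coefficients in $[-1,1]$; this is the barycentric spanner of Awerbuch and Kleinberg (2008). We can therefore take $\kappa\le D$ in general, and $\kappa=1$ in normal-form games.

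### 3.2 Iterated Dominance and Accuracy

**Definition 2** (Wang et al., 2023). Fix $\Delta\in(0,1]$ and let $E_0=\emptyset$. For $l\ge1$, a strategy $s\in S_i$ belongs to $E_l$ if some distribution $z$ on $S_i$ satisfies
$$u_i(z,s_{-i})\ge u_i(s,s_{-i})+\Delta$$
for every $s_{-i}$ with no component in $E_{l-1}$. A strategy that belongs to no $E_l$ is *$\Delta$-rationalizable*.

The sets $E_l$ increase with $l$. The elimination length $L$ is the index at which they stabilize.

**Definition 3.** An algorithm is *$(\Delta,\delta)$-accurate* on a class of games if, in each game of the class, it returns a pure profile of $\Delta$-rationalizable strategies with probability at least $1-\delta$. The *minimax sample complexity* is the smallest worst-case number of samples of a $(\Delta,1/10)$-accurate algorithm.

## 4 A Nested Learning Algorithm

Our algorithm, *Nested Rationalizable Search* (NRS), uses the parameters
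$$\theta=\frac{\Delta}{16N},\qquad T=\Big\lceil\frac{48\log A}{\Delta^2}\Big\rceil,\qquad R=\Big\lceil\frac{6NT}{\theta}\Big\rceil,\qquad K=\Big\lceil\frac2\Delta\Big\rceil+1,$$
$$Q=(NR)^K+N,\qquad n_0=\Big\lceil\frac{128\kappa^2}{\Delta^2}\log\frac{2DQ}{\delta}\Big\rceil,\qquad v_h=1+\frac{\Delta}{16}-\frac{h\Delta}{2}.$$

All samples are taken by the subroutine $\mathrm{Estimate}(i,q)$. It plays each strategy of $\mathcal B_i$ against $n_0$ independent draws from $q_{-i}$. It returns the linear function on the span of $S_i$ that equals the empirical mean payoffs on $\mathcal B_i$.

For a list $\mathcal L$ of functions on $S_i$, let $\mathrm{EW}(\mathcal L)$ be the distribution proportional to $\exp\big(\frac\Delta2\sum_{g\in\mathcal L}g(s)\big)$. Lists may contain repeated entries.

The recursive procedure $\mathrm{Advance}(h,I,p)$ takes a height $h$, a set $I$ of active players and a mixed profile $p$. It returns either a mixed profile or a pair $(i,g)$, called a *witness*. All its variables are local.

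---

**Algorithm 1: NRS**

1. Call $\mathrm{Advance}(K,[N],p)$ for an arbitrary $p$. If it returns a witness, stop with an arbitrary output.
2. Otherwise let $q$ be the returned profile. For each $i$, output a maximizer of $\mathrm{Estimate}(i,q)$ over $S_i$.

**Procedure** $\mathrm{Advance}(h,I,p)$

1. If $I=\emptyset$, return the profile $p$.
2. If $h=0$, choose any $i\in I$ and return the witness $(i,\mathrm{Estimate}(i,p))$.
3. Set $q\gets p$. Create an empty list $\mathcal L_i$ for each $i\in I$.
4. Perform $R$ *passes*, each consisting of the following steps.
   - (a) Set $J\gets I$.
   - (b) Call $\mathrm{Advance}(h-1,J,q)$. If it returns a profile, replace $q$ by that profile and end the pass. Otherwise let $(i,g)$ be the witness.
   - (c) While $g(\mathrm{EW}(\mathcal L_i))\le v_h-\Delta/8$, append $g$ to $\mathcal L_i$. As soon as $\mathcal L_i$ has $T$ entries, return the witness $(i,\bar g)$, where $\bar g$ is their average.
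   - (d) Set $q_i$ to $\mathrm{EW}(\mathcal L_i)$ conditioned on $\{s:g(s)>v_{h-1}-3\Delta/4\}$.
   - (e) Remove $i$ from $J$ and go to (b).
5. Return the profile $q$.

---

The set in step (d) is nonempty, because step (c) ends with $g(\mathrm{EW}(\mathcal L_i))>v_{h-1}-5\Delta/8$.

A witness at height $h$ represents a belief under which no strategy of player $i$ earns more than $v_h$. Step (c) tries to combine witnesses of value $v_{h-1}$ into one of value $v_h$. When this stalls, the exponential-weights distribution has constant mass on approximate best responses to $g$. The player can then safely commit to them for the rest of the pass.

At the end of a pass, the strategy that is eliminated earliest belongs either to a player outside $I$ or to a committed player. In the second case, the pass has moved beyond a new part of that player's exponential-weights distribution in the elimination order. There are at most $NT$ such distributions, so this cannot happen in all $R$ passes. At the top height no player is outside $I$, and $v_K$ is too small for a witness to exist. The top call must therefore reach the rationalizable strategies.

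## 5 Accuracy and Sample Complexity Analysis

### 5.1 Good Event

The analysis is deterministic once all estimates are accurate.

**Lemma 1.** NRS calls $\mathrm{Estimate}$ at most $Q$ times. Let $\mathcal E$ be the event that every call $\mathrm{Estimate}(i,q)$ returns a function $g$ with $|g(s)-u_i(s,q_{-i})|\le\Delta/16$ for all $s\in S_i$. Then $\mathbb P(\mathcal E)\ge1-\delta$.

### 5.2 Main Results

**Theorem 1.** NRS is $(\Delta,\delta)$-accurate on linear games. Its number of samples is at most
$$QDn_0\le D\kappa^2\log\Big(\frac{2D}{\delta}\Big)\Big(\frac{N\log A}{\Delta}\Big)^{O(1/\Delta)}.$$
On games of size at most $n$, this is $(n/\Delta)^{O(1/\Delta)}\log(2/\delta)$.

The next theorem shows that the exponent has the right order, even with two players and no noise.

**Theorem 2.** Let $\Delta\le1/16$ and $n\ge\Delta^{-12}$. Every $(\Delta,1/2)$-accurate algorithm for two-player linear games of size at most $n$ needs at least $n^{\lfloor1/(16\Delta)\rfloor/6}$ samples in the worst case.

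In Theorem 2, payoffs depend nonlinearly on the opponent's strategy. A Bayesian game is more restrictive, since a payoff depends only on the realized types and actions. The exponential dependence on $1/\Delta$ persists there too.

**Theorem 3.** Let $\Delta\le1/192$. Every $(\Delta,1/2)$-accurate algorithm for Bayesian games of size at most $\Delta^{-14}$ needs at least $2^{\lfloor1/(64\Delta)\rfloor}-1$ samples in the worst case. This holds for independent uniform types, even if the learner observes all realized types and exact realized payoffs.

Combining the three theorems gives the following.

**Corollary 1.** For $\Delta\le1/16$ and $n\ge\Delta^{-12}$, the minimax sample complexity of linear games of size at most $n$ is $n^{\Theta(1/\Delta)}$. For fixed $c\ge14$ and $\Delta\to0$, the minimax sample complexity of Bayesian games of size at most $\Delta^{-c}$ lies between
$$2^{\Omega(1/\Delta)}\qquad\text{and}\qquad2^{O(\Delta^{-1}\log(1/\Delta))}.$$
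The same bounds hold for extensive-form games with perfect recall.

Theorem 1 also improves the normal-form bound when eliminations are long.

**Corollary 2.** For fixed $N$, $\Delta$ and $\delta$, NRS uses $A\,\mathrm{polylog}(A)$ samples in every normal-form game. In particular, the minimax rate for games with elimination length $L$ is not $\Theta(LNA/\Delta^2)$ in general.

The dependence on $A$ matches the lower bound of Wang et al. (2023) up to logarithmic factors.

**Remark 1.** Wang et al. (2023) also learn approximate correlated and coarse correlated equilibria supported on $\Delta$-rationalizable strategies. One draw from such an equilibrium solves our problem, so Theorems 2 and 3 apply to those tasks as well.

**Remark 2.** In extensive-form games, exponential weights with linear gains can be sampled and averaged by dynamic programming (see Farina et al., 2022). A basis with $\kappa\le2D$ can be found by linear optimization (Awerbuch and Kleinberg, 2008). Step (d) can be implemented by rejection sampling, which on $\mathcal E$ accepts with probability above $1/6$ by (2) below. For fixed $\Delta$, NRS can thus be run with polynomially many arithmetic operations.

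## 6 Conclusion

For every fixed margin, rationalizable strategies in Bayesian and extensive-form games can be learned from polynomially many samples, however long the elimination is. The cost is necessarily exponential in the inverse margin.

Two finer questions remain open. For linear games our exponents match up to a constant, but for Bayesian games they differ by a factor of order $\log n$. For normal-form games, we do not know whether $\tilde O(A)\cdot\mathrm{poly}(N,1/\Delta)$ samples suffice.

## References

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

B. D. Bernheim. Rationalizable strategic behavior. *Econometrica*, 1984.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

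Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.

C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv preprint, 2024.

G. Farina, C.-W. Lee, H. Luo, and C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. *ICML*, 2022.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. *Econometrica*, 1984.

B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

Y. Wang, D. Kong, Y. Bai, and C. Jin. Learning rationalizable equilibria in multiplayer games. *ICLR*, 2023. arXiv:2210.11402.

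J. Wu, H. Xu, and F. Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. *COLT*, 2022. arXiv:2111.05486.

## A Appendix

### A.1 Proof of Lemma 1

By induction on the height, a witness always names an active player. Within a pass, $J$ therefore shrinks between successive recursive calls, and at most $N$ of these calls have $J\ne\emptyset$. Hence a call at height $h$ makes at most $(NR)^h$ estimates. NRS makes $N$ more, for a total of at most $Q$.

Condition on the history before an estimate. By the Azuma–Hoeffding inequality, one empirical mean has error above $\Delta/(16\kappa)$ with probability at most
$$2\exp\big(-n_0\Delta^2/(128\kappa^2)\big)\le\delta/(DQ).$$
There are at most $DQ$ such means. If none has this error, linearity and the definition of $\kappa$ give $\mathcal E$. ∎

### A.2 Proof of Theorem 1

Assume that $\mathcal E$ holds. The *level* of a pure strategy is $\ell(s)=\min\{l\ge1:s\in E_l\}$. If $s\in S_i$ has finite level, fix a distribution $z_s$ such that
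$$u_i(z_s,s_{-i})\ge u_i(s,s_{-i})+\Delta\quad\text{whenever }\ell(s_j)\ge\ell(s)\text{ for all }j\ne i.\tag{1}$$

The level of a mixed strategy is a low quantile of the levels in its support:
$$\ell(q_i)=\min\big\{l\in\{1,2,\dots\}:\ q_i(\{s:\ell(s)\le l\})>\theta\big\}.$$
Set $\ell(q)=\min_i\ell(q_i)$ and $\ell(q_{-I})=\min_{j\notin I}\ell(q_j)$. Levels are used only in the analysis.

For $b\in\{1,2,\dots\}\cup\{\infty\}$, call $g:S_i\to\mathbb R$ *$b$-valid* if it takes values in $[-\Delta/16,1+\Delta/16]$ and
$$g(z_s)\ge g(s)+3\Delta/4\quad\text{for every }s\in S_i\text{ of finite level at most }b.$$
An average of $b$-valid functions is $b$-valid. A $b$-valid function is also $b'$-valid for every $b'\le b$.

**Lemma 2.** The output of $\mathrm{Estimate}(i,q)$ is $\ell(q)$-valid. Moreover, if $g$ is $b$-valid and $g(s)>\max g-3\Delta/4$, then $\ell(s)>b$ or $\ell(s)=\infty$.

*Proof.* The range condition follows from $\mathcal E$. Let $s$ have finite level $l\le\ell(q)$. Each $q_j$ puts mass at most $\theta$ on levels below $l$. So (1) applies to a draw from $q_{-i}$ with probability at least $1-N\theta$, and
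$$u_i(z_s,q_{-i})-u_i(s,q_{-i})\ge(1-N\theta)\Delta-N\theta\ge7\Delta/8.$$
Estimation changes this difference by at most $\Delta/8$, which proves the first claim.

For the second claim, a finite level $\ell(s)\le b$ would give $g(z_s)>\max g$, which is impossible. ∎

**Lemma 3.** Every call $\mathrm{Advance}(h,I,p)$ returns one of the following:

- (W) a witness $(i,g)$ with $i\in I$, where $g$ is $\ell(p)$-valid and $\max g\le v_h$;
- (P) a profile $q$ with $q_{-I}=p_{-I}$ and $\ell(q)=\ell(p_{-I})$.

*Proof.* We use induction on $h$. If $I=\emptyset$, then (P) holds. If $I\ne\emptyset$ and $h=0$, then (W) follows from Lemma 2. Now let $I\ne\emptyset$ and $h\ge1$.

By the induction hypothesis, $q_{-I}=p_{-I}$ throughout the call. Let $b_0=\ell(p)$, and let $b_r$ be the value of $\ell(q)$ at the end of pass $r$.

*Step 1: the level stays at least $b_{r-1}$ during pass $r$.* Suppose that $\ell(q)\ge b_{r-1}$ before step (b). If the recursive call returns a profile, that profile has level $\ell(q_{-J})\ge\ell(q)\ge b_{r-1}$.

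Suppose instead that it returns $(i,g)$. Then $g$ is $b_{r-1}$-valid and $\max g\le v_{h-1}$. By Lemma 2, each strategy in
$$Y=\{s:g(s)>v_{h-1}-3\Delta/4\}$$
has level greater than $b_{r-1}$ or infinite. So step (d) preserves $\ell(q)\ge b_{r-1}$.

It follows that $b_0\le b_1\le\cdots$, and that every entry of every list is $\ell(p)$-valid.

*Step 2: the conditioning event has constant probability.* At step (d), let $x=\mathrm{EW}(\mathcal L_i)$. The function $v_{h-1}-g$ is nonnegative, and its mean under $x$ is below $5\Delta/8$. Markov's inequality gives
$$x(Y)>1-\frac{5\Delta/8}{3\Delta/4}=\frac16.\tag{2}$$

*Step 3: a returned witness satisfies (W).* Let $g_1,\dots,g_T$ be the full list, and let $x_{j}=\mathrm{EW}(g_1,\dots,g_{j-1})$. For gains in an interval of length $\sigma$, exponential weights with rate $\eta$ has regret at most $\eta^{-1}\log A+\eta\sigma^2T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). With $\eta=\Delta/2$ and $\sigma\le9/8$, this gives
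$$\max\bar g\le\frac1T\sum_{j=1}^Tg_j(x_j)+\frac{\Delta}{24}+\frac{\Delta}{12}\le v_h,$$
because step (c) appends $g_j$ only when $g_j(x_j)\le v_h-\Delta/8$. The average $\bar g$ is $\ell(p)$-valid by Step 1.

*Step 4: a returned profile satisfies (P).* Let $b^*=\ell(p_{-I})$. Since $q_{-I}=p_{-I}$, we have $b_R\le b^*$. Suppose that $b_R<b^*$. Then all of $b_0,\dots,b_R$ are finite and below $b^*$.

Apply (P) to the last recursive call of pass $r$. With $J$ as in that call,
$$b_r=\min\Big\{b^*,\ \min_{i\in I\setminus J}\ell(q_i)\Big\}.$$
So $\ell(q_i)=b_r$ for some $i\in I\setminus J$. This $q_i$ was set in step (d) of the same pass, by conditioning some distribution $x=\mathrm{EW}(\mathcal L_i)$.

By Step 1, $q_i$ has no mass on levels at most $b_{r-1}$. By the definition of $\ell(q_i)$, it has mass above $\theta$ on levels at most $b_r$. Together with (2), this yields
$$x\big(\{s:b_{r-1}<\ell(s)\le b_r\}\big)>\theta/6.\tag{3}$$

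Charge pass $r$ to the pair $(i,|\mathcal L_i|)$ at that step. Lists only grow, so within the present call this pair determines $x$. The intervals $(b_{r-1},b_r]$ are disjoint, so by (3) each pair is charged fewer than $6/\theta$ times. There are at most $NT$ pairs. Hence $R<6NT/\theta$, contradicting the choice of $R$. ∎

*Final steps in the proof of Theorem 1.* We have $v_K\le-7\Delta/16$, whereas valid functions are at least $-\Delta/16$. So the top call cannot return a witness. By Lemma 3 it returns $q$ with $\ell(q)=\min\emptyset=\infty$.

By Lemma 2, the final estimates are $\infty$-valid and their maximizers have infinite level. These strategies are $\Delta$-rationalizable.

The sample bound follows from Lemma 1, $NR=O(N^3\Delta^{-3}\log A)$ and $\kappa\le D$. ∎

### A.3 Proof of Corollary 2

The first claim is Theorem 1 with $D=A$ and $\kappa=1$.

For the second, fix $\Delta\le1/2$ and consider the symmetric two-player game on $\{0,\dots,A-1\}$ in which:

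- action $0$ always pays $1/2$;
- action $1$ always pays $0$;
- action $a\ge2$ pays $1$ against $a-1$, and $0$ otherwise.

Action $1$ is eliminated in round $1$. Action $a\ge2$ survives as long as $a-1$ is present, and is then dominated by action $0$. Action $0$ is never eliminated. So $L=A-1$.

The class with $N=2$ and $L=A-1$ is therefore nonempty. The conjectured rate for it is $\Theta(A^2)$, while NRS uses $A\,\mathrm{polylog}(A)$ samples on all its games. ∎

### A.4 A Lemma for the Lower Bounds

Both lower bounds use a random game determined by independent *secrets*. Each secret has a positive integer *time*, and $C_r$ denotes the secrets of time at most $r$. A *query* is the strategy profile played or, in a Bayesian game, the realized types and actions.

**Lemma 4.** Suppose that for every $r\ge1$ there is a function $F_r$ with the following property. For each fixed query $a$, the feedback equals $F_r(a,C_{r+1})$ outside an event $O_r(a)$. This event depends only on secrets of time greater than $r$, and has probability at most $\pi$.

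Then, with probability at least $1-k\pi$, the output of an algorithm taking at most $k$ samples equals a random profile that is independent of the secrets of time greater than $k+1$.

*Proof.* Fix the algorithm's randomness and nature's type draws. Consider a simulated run of at most $k$ queries in which the $r$th query $a_r$ is answered by $F_r$. By induction, $a_r$ is a function of $C_r$, and the simulated output is a function of $C_{k+1}$.

By independence, $O_r(a_r)$ has probability at most $\pi$. If none of these events occurs, the real and simulated runs coincide. ∎

Both constructions use a complete tree of depth $H$ whose leaves are numbered $1,\dots,Z$ from left to right. For a node $w$, let $|w|$ be its depth, let $I_w$ be the set of leaves below it, and let $f(w)=\min I_w$. A node counts as its own ancestor.

### A.5 Proof of Theorem 2

Let $H=\lfloor1/(16\Delta)\rfloor$ and $M=\lceil n^{1/6}\rceil$. Use the $M$-ary tree, so that $Z=M^H$. By Bertrand's postulate, there is a prime field $\mathbb F$ with $48H^3M\le|\mathbb F|\le96H^3M$. Put $\Sigma=\mathbb F^{2H}$.

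The game is symmetric. A strategy is a pair $(w,x)$ of a node $w$ and a string $x\in\Sigma^M$.

*Secrets and positions.* All secrets are uniform on $\Sigma$. An internal node $w$ has secrets $c_{w,1},\dots,c_{w,M}$, and the time of $c_{w,m}$ is $f(w')$, where $w'$ is the $m$th child of $w$. A leaf $t$ has one secret $c_{t,1}$, of time $t+1$.

For a strategy $(w,x)$, let $m$ be the length of the longest common prefix of $x$ and the secrets of $w$. Its *position* is the time of $c_{w,m}$ if $m\ge1$, and is $1$ if $m=0$.

*Ideal payoffs.* Let $\rho_w=\frac14+\frac{|w|}{4H}$. For $t\in I_w$, let $m(w,t)$ be the index of the child of $w$ containing $t$, with $m(t,t)=1$. Define
$$G_t(w,x)=\rho_w\,\mathbf 1\big\{t\in I_w\text{ and }x_{1:m(w,t)}=c_{w,1:m(w,t)}\big\}.$$

**Lemma 5.** If $s$ has position $r\le Z$, then some distribution $z$ satisfies $G_t(z)\ge G_t(s)+1/(8H)$ for all $t\in\{r,\dots,Z\}$.

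*Proof.* For each node $w$, let $s_w$ be a strategy that matches all secrets of $w$. Then $G_t(s_w)=\rho_w\mathbf 1\{t\in I_w\}$. In particular, $s_{\rm root}$ always earns $1/4$.

If $s$ has an empty matched prefix, or if its node is a leaf, then $G_t(s)=0$ for all $t\ge r$. In this case take $z=s_{\rm root}$.

Otherwise $s=(w,x)$ has a matched prefix of length $m\ge1$ at an internal node $w$. Let $w'$ be the $m$th child of $w$. Then $r=f(w')$, and $G_t(s)=\rho_w\mathbf 1\{t\in I_{w'}\}$ for $t\ge r$.

Let $z$ put mass $1/(2H)$ on $s_{\rm root}$ and the rest on $s_{w'}$. For $t\in I_{w'}$, it earns at least $\rho_{w'}-1/(8H)=\rho_w+1/(8H)$. For later $t$, it earns $1/(8H)$ while $s$ earns $0$. ∎

*Linear payoffs.* Encode nodes injectively in $\mathbb F^H$ by their paths, padded with zeros. Let $P_{w,x_{1:m}}$ be the polynomial whose coefficient vector is $(w,x_{1:m})$. Its degree is below $3HM$. Represent $(w,x)$ by the indicator vector of
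$$\{(m,\xi,P_{w,x_{1:m}}(\xi)):m\in[M],\ \xi\in\mathbb F\}.$$
Distinct strategies get distinct $0/1$ vectors. Their dimension is
$$D=M|\mathbb F|^2\le9216H^6\cdot8\sqrt n\le\Delta^{-6}\sqrt n\le n,$$
so the game has size at most $n$. Define
$$\hat G_t(w,x)=\sum_{w':\,t\in I_{w'}}\rho_{w'}\Pr_{\xi\in\mathbb F}\big[P_{w,x_{1:m(w',t)}}(\xi)=P_{w',c_{w',1:m(w',t)}}(\xi)\big].$$
This function is linear in the representation. Distinct polynomials above agree on fewer than $3HM$ points, so
$$0\le\hat G_t-G_t\le\frac{H+1}{2}\cdot\frac{3HM}{|\mathbb F|}\le\frac1{16H}.\tag{4}$$
A player using $s$ against a strategy of position $r$ receives $\hat G_{\min\{r,Z\}}(s)\in[0,1]$, observed without noise.

*Elimination.* We claim that, for $r\le Z$, all strategies of position at most $r$ lie in $E_r$. By induction, opponents outside $E_{r-1}$ have position at least $r$. Against them, Lemma 5 and (4) give dominance with margin $1/(16H)\ge\Delta$, which proves the claim. So a $\Delta$-rationalizable strategy has position $Z+1$. It must be of the form $(Z,x)$ with $x_1=c_{Z,1}$.

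*Final steps in the proof of Theorem 2.* Let $O_r(a)$ be the event that one of the two queried strategies $(w,x)$ has $x_m=c_{w,m}$ for a secret of time greater than $r$. Its probability is at most $\pi=2M/|\Sigma|$.

Outside this event, both positions are at most $r$ and are determined by $C_r$. The function $\hat G_t$ depends only on $C_{t+1}$. So Lemma 4 applies.

The secret $c_{Z,1}$ has time $Z+1$, and $|\Sigma|\ge48^2Z^2$. An algorithm with at most $Z-1$ samples therefore succeeds with probability at most $(2MZ+1)/|\Sigma|<1/2$, on average over the secrets. Hence at least $Z\ge n^{H/6}$ samples are necessary. ∎

### A.6 Proof of Theorem 3

Let $H=\lfloor1/(64\Delta)\rfloor\ge3$ and use the binary tree, so that $Z=2^H$. Set
$$N=32H^3+1,\qquad m=2048H^4,\qquad d=30Hm.$$
Types $(k,\tau)$ are independent and uniform on $[2H]\times[d]$. Actions are pairs $(x,y)\in[m]^2$. Then $D=2Hdm^2\le2^{39}H^{14}$, so the size is below $\Delta^{-14}$.

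*Secrets and clocks.* For each player $i$ and node $w$, the secret $c_{i,w}:[d]\to[m]$ is a uniformly random function. Its time is $f(w)$.

Player $j$, with type $(k,\tau)$ and action $(x,y)$, *votes for* $w$ if $y=c_{j,w}(\tau)$. The *clock* of player $i$ is the largest $f(w)$ over nodes $w$ that receive at least $2H$ votes from the other players. If there is no such node, the clock is $1$.

*Payoffs.* For an internal node $w$, let $w^+$ be its right child, and let $I_w^-$ be the leaves below its left child. For a leaf $t$, let $t^+$ be the leaf $\min\{t+1,Z\}$, and let $I_t^-=\emptyset$. Put $\rho_w=\frac34+\frac{|w|}{4H}$.

Suppose player $i$ has clock $t$, type $(k,\tau)$ and action $(x,y)$.

- If $k\le H$, the payoff is $\mathbf 1\{y=c_{i,w}(\tau)\}$, where $w$ is the ancestor of $t$ at depth $k$.
- If $k>H$, the payoff is
$$\max_{w:\,t\in I_w}\ \rho_w\,\mathbf 1\{x=c_{i,w}(\tau)\}\,\mathbf 1\{t\in I_w^-\text{ or }y=c_{i,w^+}(\tau)\}.\tag{5}$$

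Let $G_{i,t}(s)$ be the payoff of strategy $s$ at clock $t$, averaged over the player's own type. The clock is independent of that type, so $u_i(s,s_{-i})$ is the expectation of $G_{i,t}(s)$ over the clock.

*Collisions.* Call the secrets *separated* if, for every $i$ and all $w\ne w'$, the functions $c_{i,w}$ and $c_{i,w'}$ agree on at most a $2/m$ fraction of $[d]$. By the Chernoff bound and a union bound, this fails with probability at most $2NZ^2e^{-10H}<0.01$. We assume separation until the final steps of the proof.

For a leaf $t$, define
$$\mathcal N(t)=\{w^+:w=t\text{ or }t\in I_w^-\}.$$
This set has at most $H+1$ nodes and does not contain the root. If $t<Z$, each $u\in\mathcal N(t)$ has $f(u)\ge t+1$. Every node lying entirely to the right of $t$ has an ancestor in $\mathcal N(t)$. Finally, $\mathcal N(Z)=\{Z\}$.

Call a strategy *$t$-advanced* if it votes for some node of $\mathcal N(t)$ on at least a $1/(4H)$ fraction of the types.

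**Lemma 6.** If a strategy $s$ of player $i$ is not $t$-advanced, then some distribution $z$ satisfies $G_{i,t'}(z)\ge G_{i,t'}(s)+1/(32H)$ for all $t'\in\{t,\dots,Z\}$.

*Proof.* By the minimax theorem, it suffices to show that $s$ loses at least $1/(32H)$ relative to a best response, for every distribution $\nu$ of the clock on $\{t,\dots,Z\}$. This loss is the average over types of nonnegative losses.

Drop the index $i$ and let $a_w=\nu(I_w)$. Call a type *silent* if $s$ votes there for no node of $\mathcal N(t)$. The types that are not silent have total probability below $1/(4H)$.

*Case 1: some $u\in\mathcal N(t)$ has $a_u\ge2/3$.* Consider the types with $k=|u|$, which have total probability $1/(2H)$. Voting for $u$ earns at least $2/3$, and any action that does not vote for $u$ earns at most $1/3$. The silent types among them have probability above $1/(4H)$. So the loss is at least $1/(12H)$.

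*Case 2: every $u\in\mathcal N(t)$ has $a_u<2/3$.* Let $V=\max_w\rho_wa_w$. The root gives $V\ge3/4$. At a type with $k>H$, the action $(c_w(\tau),c_{w^+}(\tau))$ earns at least $\rho_wa_w$. So the best action earns at least $V$.

Fix a silent type with $k>H$, and let $(x,y)$ be its action. By (5), it earns at most $\sum_{w:\,c_w(\tau)=x}\varphi_w$, where
$$\varphi_w=\begin{cases}\rho_wa_w&\text{if }y=c_{w^+}(\tau),\\ \rho_w\,\nu(I_w^-)&\text{otherwise.}\end{cases}$$
Clearly $\varphi_w\le a_w$. We claim that also
$$\varphi_w\le V-\frac3{16H}\quad\text{for every node }w.\tag{6}$$
There are three possibilities.

- If $t\notin I_w$, then either $a_w=0$ or $w$ has an ancestor in $\mathcal N(t)$. So $\varphi_w<2/3\le V-1/12$, which suffices because $H\ge3$.
- If $w=t$, then $w^+\in\mathcal N(t)$. The type is silent, so $\varphi_w=0$.
- Otherwise, let $w'$ be the child of $w$ containing $t$. If $w'$ is the left child, then $w^+\in\mathcal N(t)$, so $\varphi_w=\rho_wa_{w'}$. If $w'$ is the right child, then $a_w=a_{w'}$. In both cases,
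$$\varphi_w\le\frac{\rho_w}{\rho_{w'}}V\le\Big(1-\frac1{4H}\Big)V\le V-\frac3{16H}.$$

This proves (6). To account for collisions, put
$$e(\tau)=\Big(\sum_{w\ne w'}a_wa_{w'}\mathbf 1\{c_w(\tau)=c_{w'}(\tau)\}\Big)^{1/2},$$
where the sum is over ordered pairs.

Any numbers $\alpha_1\ge\alpha_2\ge\dots\ge0$ satisfy $(\sum_{j\ge2}\alpha_j)^2\le\sum_{j\ne j'}\alpha_j\alpha_{j'}$, because $\alpha_j^2\le\alpha_1\alpha_j$. Thus, among the nodes with $c_w(\tau)=x$, all but the heaviest have total mass at most $e(\tau)$. Apply (6) to the heaviest node, if there is one, and $\varphi_w\le a_w$ to the others. The silent type then loses at least $3/(16H)-e(\tau)$.

Since $\sum_wa_w=H+1$, Jensen's inequality and separation give
$$\frac1d\sum_\tau e(\tau)\le(H+1)\sqrt{2/m}\le\frac1{16H}.$$
The types with $k>H$ have probability $1/2$, and the silent ones among them have probability at least $1/2-1/(4H)\ge1/3$. The total loss is therefore at least
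$$\frac13\cdot\frac3{16H}-\frac12\cdot\frac1{16H}=\frac1{32H}.\qquad∎$$

**Lemma 7.** For every $t\in[Z]$, each strategy that is not $t$-advanced belongs to $E_t$.

*Proof.* For $t=1$, the clock is always at least $1$, so Lemma 6 applies directly.

Let $t>1$, and let the opponents of player $i$ use strategies outside $E_{t-1}$. By induction, these strategies are all $(t-1)$-advanced. The number of opponents voting for a node of $\mathcal N(t-1)$ is then a sum of independent indicators, with mean at least $(N-1)/(4H)=8H^2$. By the Chernoff bound, it is at least $4H^2$ except with probability $e^{-H^2}\le1/(128H)$.

In that case some node of $\mathcal N(t-1)$ receives at least $4H^2/(H+1)\ge2H$ votes, so the clock is at least $t$. The distribution $z$ of Lemma 6, which does not depend on the opponents, therefore gains at least
$$\frac1{32H}-\frac{2}{128H}=\frac1{64H}\ge\Delta.\qquad∎$$

*Final steps in the proof of Theorem 3.* By Lemma 7, when the secrets are separated, a $\Delta$-rationalizable strategy of player $1$ votes for the leaf $Z$ on at least a $1/(4H)$ fraction of types.

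We now return to the unconditioned distribution of the secrets. By Markov's inequality, a strategy independent of $c_{1,Z}$ has this property with probability at most $4H/m<0.01$.

Let $O_r(a)$ be the event that, in the query $a$, some node $w$ with $f(w)>r$ receives at least $2H$ votes. It depends only on secrets of time greater than $r$. Its probability is at most
$$\pi=2Z\binom N{2H}m^{-2H}\le2Z\Big(\frac{eN}{2Hm}\Big)^{2H}\le2Z\cdot256^{-2H}=2Z^{-15}.$$

Outside this event, every clock is at most $r$ and is determined by $C_r$. The payoff at clock $t$ involves only the secrets of the ancestors of $t$ and of the leaf $t^+$. Indeed, (5) uses $c_{i,w^+}$ only when $t\notin I_w^-$, and then $w^+$ is either an ancestor of $t$ or $t^+$. All these secrets have time at most $t+1$, so Lemma 4 applies.

The secret $c_{1,Z}$ has time $Z$. An algorithm with at most $Z-2$ samples therefore succeeds with probability at most $0.01+0.01+Z\pi<1/2$, on average over the secrets. Hence at least $Z-1=2^H-1$ samples are necessary. ∎
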